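\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hJ}{\hat{J}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsR}{\epsilon_R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Complexity of regularization methods\\ for Burgers control at vanishing viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking control of Burgers' equation is a common test for implicitly constrained least-squares solvers. It is expected to become harder as the viscosity $\nu$ decreases and shocks form. Complexity bounds hide this effect in their constants, for which the usual energy estimates are exponential in $1/\nu$. In this paper, we study how the number of PDE solves of a quadratic regularization method depends on $\nu$. For any target of bounded variation, the growth is at most linear in $1/\nu$. For the zero target, and for Lipschitz targets that satisfy an explicit slope condition, the gradient variant converges linearly to the unique global minimizer, at a rate that depends neither on the viscosity nor on the initial state. The Gauss--Newton variant has no such guarantee. On a fixed instance with a shock, it needs $\Theta(\nu^{-1}\log\epsilon^{-1})$ solves to reach accuracy $\epsilon$, whereas the gradient variant needs $\cO(\log\epsilon^{-1})$.
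\end{abstract}

\section{Introduction}
\label{sec:intro}

When a PDE constraint is eliminated from an optimization problem, the natural unit of cost is a PDE solve. Onwunta and Royer~\cite{OR} counted such solves for a quadratic regularization method applied to a reduced least-squares objective. Their method has a gradient variant and a Gauss--Newton variant. Both reach a residual below $\epsR$ or a scaled gradient below $\epsg$ within $\cO(\epsg^{-2}\log\epsR^{-1})$ solves. The constant involves a Lipschitz constant of the reduced gradient and a bound on the model Hessian, which are assumed to exist. Other upper and lower bounds for Gauss--Newton methods are likewise stated over classes defined by smoothness constants~\cite{MOT,YG}. None of this tells us how the cost depends on the physical parameters of a given equation.

The nonlinear test problem of~\cite{OR} is the distributed control of Burgers' equation. The cost reported there increases when the viscosity $\nu$ is reduced, which the authors relate to an exponentially growing instability~\cite{NRP}. Indeed, Gronwall's inequality applied to the linearized equation produces a factor $e^{C/\nu}$ even for bounded states. This leads to our question: \emph{how many PDE solves does each variant need as $\nu\to0$, and does the least-squares structure help in this limit?}

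For fixed viscosity, optimality conditions and local convergence of SQP methods are well understood~\cite{TV,Volkwein}, and turnpike properties were recently obtained~\cite{TZZ}. At zero viscosity, shocks destroy the differentiability of the control-to-state map in $L^2$. Ulbrich~\cite{Ulbrich} showed that tracking functionals can nevertheless be differentiated, and Castro, Palacios and Zuazua~\cite{CPZ} designed descent methods that treat shock positions separately. When the control is the initial state, an inviscid terminal tracking problem reduces to a projection onto a convex set~\cite{AGG}. We are not aware of an iteration bound for the distributed problem that is uniform in the viscosity, or of a sharp rate in $\nu$ for a Gauss--Newton method applied to it.

In this paper, we prove three results.
\begin{enumerate}[(i)]
\item For every target of bounded variation, including that of~\cite{OR}, the assumptions of~\cite{OR} on the gradient and the model Hessian hold with constants $\cO(1/\nu)$. Both variants need $\cO(\nu^{-1}\epsg^{-2}\log\epsR^{-1})$ solves (Theorem~\ref{th:general}).
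\item Under a slope condition on the target that involves neither $\nu$ nor the initial state, the problem has a unique global minimizer. The gradient variant converges to it linearly and needs $\cO(\log(\epsg\epsR)^{-1})$ solves, uniformly in $\nu$ (Theorem~\ref{th:uniform}). With a fixed finite-dimensional space of regular controls, a viscosity-free bound holds without the slope condition (Corollary~\ref{co:finite}).
\item The factor $1/\nu$ is sharp for the Gauss--Newton variant, even for the zero target and whatever the rule for the regularization parameter (Theorem~\ref{th:lower}).
\end{enumerate}
Using the least-squares structure can therefore multiply the cost by the Reynolds number.

The main new tool is a quadratic upper bound on the objective that does not involve $\nu$. It holds at controls with a one-sided Lipschitz property, and gradient steps preserve this property. We derive the bound by combining Galilean invariance with the fact that the gradient of the kinetic energy preserves the pointwise order of controls. The other ingredients are classical: the potential form of the equation~\cite{Hopf}, and Oleinik's inequality~\cite{Oleinik} together with its role for adjoint equations~\cite{BJ,Ulbrich}. A weight of the form ``identity plus gradient of the multiplier'', which is central below, appears in Brenier's concave formulation of the Euler equations~\cite{Brenier}. Conditions on the adjoint state are used to certify global optimality for semilinear problems in~\cite{ADH}.

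Section~\ref{sec:setup} presents the problem and the algorithm. The upper bounds are proved in Section~\ref{sec:wcc} and the lower bounds in Section~\ref{sec:shock}. Section~\ref{sec:conc} discusses what remains open.

\section{Burgers control as an implicitly constrained problem}
\label{sec:setup}

Let $T,\ell,\omega>0$, $\nu\in(0,1]$ and $Q=(0,T)\times(0,\ell)$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|_2$ for the norms of $L^2(Q)$, $L^1(Q)$ and $L^2(0,\ell)$. Given $y_0\in L^2(0,\ell)$ and a control $u\in L^2(Q)$, the state $y=y(u)$ solves
\begin{equation}\label{eq:burgers}
y_t+yy_x-\nu y_{xx}=u\ \text{ in }Q,\qquad y(t,0)=y(t,\ell)=0,\qquad y(0,\cdot)=y_0.
\end{equation}
For a target $z\in L^2(0,\ell)$ and a closed subspace $\cV\subseteq L^2(Q)$, we consider
\begin{equation}\label{eq:pb}
\min_{u\in\cV}\ \hJ(u):=\tfrac12\|\hat R(u)\|^2,\qquad \hat R(u):=\big(y(u)-z,\ \sqrt\omega\,u\big).
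\end{equation}
With $\cV=L^2(Q)$, this is the problem discretized in~\cite[Section 4.2]{OR}, where $T=\ell=1$ and $y_0=z$ is the indicator function of $(0,1/2)$. All PDEs are solved exactly in what follows.

We identify $y_0$, $z$, $u$ and $y$ with their odd extensions to the circle $\TT=\R/2\ell\mathbb{Z}$, on which the equation then holds. Controls on $\TT$ that are not odd will serve as comparison functions. We set $\ip{f}{g}=\frac12\int_0^T\!\int_\TT fg$, which is the inner product of $L^2(Q)$ when $f$ and $g$ have the same parity. To a state $y$ we associate the operators
\[
\begin{aligned}
\cA w&=w_t+(yw)_x-\nu w_{xx}, &\qquad \cA^*p&=-p_t-yp_x-\nu p_{xx},\\
\cB\psi&=\psi_t+y\psi_x-\nu\psi_{xx}, & \cB^*\rho&=-\rho_t-(y\rho)_x-\nu\rho_{xx}.
\end{aligned}
\]
They satisfy $\partial_x\cB=\cA\partial_x$ and $\partial_x\cA^*=\cB^*\partial_x$. For smooth $y$, each obeys the parabolic comparison principle, backward in time for the starred ones.

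We use the following standard facts for fixed $\nu$; see~\cite{TV,Volkwein} for the Dirichlet theory, whose arguments also apply on $\TT$. The state exists, is unique in $W=L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, and depends smoothly on $(y_0,u)\in L^2\times L^2$. Its derivative in the direction $v$ is the solution $w=S(u)v$ of $\cA w=v$, $w(0)=0$. This equation and its adjoint are well posed in $W$, with continuous dependence on $y\in W$ and on the right-hand side in $L^2$. The space $W$ embeds continuously in space-time $L^4$ and compactly in $L^2$. Smooth periodic data give smooth solutions. Accordingly, \emph{we carry out PDE computations for smooth data and extend the resulting identities and inequalities by density.}

Multiplying~\eqref{eq:burgers} by $y$ gives $\frac12\frac{d}{dt}|y|_2^2+\nu|y_x|_2^2=\int_0^\ell uy$, and hence
\begin{equation}\label{eq:energy}
|y(t)|_2\le D(u):=|y_0|_2+\sqrt T\|u\|,\qquad \nu\|y_x\|^2\le\tfrac12D(u)^2.
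\end{equation}

\subsection{An exact adjoint formula}

Since the constraint is quadratic in the state, the usual second-order adjoint calculation gives an exact expansion.

\begin{lemma}\label{le:expansion}
Let $p$ solve $\cA^*p=y(u)-z$, $p(T)=0$, and set $\rho=1+p_x$. Then $\nabla\hJ(u)=\omega u+p$ and, for every $v$,
\begin{equation}\label{eq:expansion}
\hJ(u+v)=\hJ(u)+\ip{\nabla\hJ(u)}{v}+\frac\omega2\|v\|^2+\frac12\ip{\rho}{\delta^2},\qquad \delta:=y(u+v)-y(u).
\end{equation}
Moreover,
\begin{equation}\label{eq:rho}
\cB^*\rho=-z',\qquad\rho(T)=1.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two state equations gives $\cA\delta=v-\frac12(\delta^2)_x$ and $\delta(0)=0$. Thus
\[
\ip{y-z}{\delta}=\ip{p}{\cA\delta}=\ip{p}{v}+\tfrac12\ip{p_x}{\delta^2}.
\]
Expanding the squares in $\hJ(u+v)$ yields~\eqref{eq:expansion} with $\omega u+p$ in place of the gradient. The last two terms are $\cO(\|v\|^2)$ for fixed $\nu$, which identifies the gradient. Finally, $\cB^*(1+p_x)=-y_x+(y-z)_x=-z'$.
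\end{proof}

In particular,
\begin{equation}\label{eq:hess}
\hJ''(u)[v,\tilde v]=\omega\ip{v}{\tilde v}+\ip{\rho}{(S(u)v)(S(u)\tilde v)}.
\end{equation}
The Gauss--Newton model amounts to replacing the weight $\rho$ by $1$.

For $\tau\in(0,T]$, let $E_\tau(u)=\frac12\ip{1_{\{t<\tau\}}}{y(u)^2}$. The same calculation applies to $E_\tau$, with $\omega=0$, $z=0$ and horizon $\tau$, and it does not require odd controls. We denote the corresponding gradient and weight by $p^\tau$ and $\rho^\tau$, both extended by zero for $t>\tau$. By~\eqref{eq:rho} and comparison,
\begin{equation}\label{eq:pos}
\rho^\tau=1+p^\tau_x\ge0\quad\text{for }t<\tau.
\end{equation}
Thus $E_\tau$ is convex, and \emph{$\hJ$ is $\omega$-strongly convex when $z=0$}. This convexity can also be traced to the classical concavity of the solution of a Hamilton--Jacobi equation with respect to its source.

\subsection{Algorithmic framework}

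Algorithm~\ref{alg} is the method of~\cite{OR} with exact steps, written in $\cV$. We set $R_k=\hat R(u_k)$ and let $G_k$ be the derivative of $\hat R|_\cV$ at $u_k$. Then $g_k=G_k^*R_k$ is the projection of $\nabla\hJ(u_k)$ onto $\cV$.

\begin{algorithm}[ht]
\caption{Quadratic regularization~\cite{OR}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $u_0\in\cV$, $0<\gamma_{\min}\le\gamma_0$, $\eta\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $s_k=-(H_k+\gamma_kI)^{-1}g_k$ and solve~\eqref{eq:burgers} with control $u_k+s_k$.
\IF{$\hJ(u_k)-\hJ(u_k+s_k)\ge-\frac\eta2\ip{g_k}{s_k}$}
\STATE Set $u_{k+1}=u_k+s_k$ and $\gamma_{k+1}=\max\{\gamma_k/2,\gamma_{\min}\}$ (successful iteration).
\ELSE
\STATE Set $u_{k+1}=u_k$ and $\gamma_{k+1}=2\gamma_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{Gauss--Newton variant} uses $H_k=G_k^*G_k$. The \emph{gradient variant} uses $H_k=0$, and for this variant we require $\gamma_{\min}\ge\omega$. Given $\epsg,\epsR\in(0,\frac12)$, we let $N$ be the first index $k$ that passes the test of~\cite{CGT,OR},
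\begin{equation}\label{eq:stop}
\|R_k\|\le\epsR\qquad\text{or}\qquad\|g_k\|\le\epsg\|R_k\|.
\end{equation}
Reaching $u_N$ takes $N+1$ state solves. The gradient variant needs in addition at most $N+1$ adjoint solves.

From now on, constants in $\cO(\cdot)$ and $\Theta(\cdot)$ may depend on $T,\ell,\omega,y_0,z$ and on the inputs of Algorithm~\ref{alg}, but not on $\nu,\epsg,\epsR$. Since the objective values do not increase, \eqref{eq:energy} gives the viscosity-free bounds
\begin{equation}\label{eq:level}
\sqrt\omega\|u_k\|\le\|R_k\|\le\bar R:=\sqrt T\,(D(u_0)+|z|_2)+\sqrt\omega\|u_0\|.
\end{equation}

\section{Complexity analysis}
\label{sec:wcc}

We first record the counting argument of~\cite{OR}, along with its standard linearly convergent version. It matters for us that the quadratic upper bound is needed only at the iterates. We write $\ln_+=\max\{\ln,0\}$ and $\Delta_k=\hJ(u_k)-\inf_\cV\hJ$.

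\begin{lemma}\label{le:count}
Suppose that, for all $k$ and all $v\in\cV$,
\begin{equation}\label{eq:upper}
\|H_k\|\le M,\qquad\hJ(u_k+v)\le\hJ(u_k)+\ip{g_k}{v}+\tfrac L2\|v\|^2.
\end{equation}
Set $\bar\gamma=\max\{\gamma_0,2L\}$, $k_0=\log_2(\bar\gamma/\gamma_0)$ and $\Gamma=(M+\bar\gamma)/\eta$.
\begin{enumerate}[(i)]
\item We have $N\le1+k_0+4\Gamma\epsg^{-2}\ln_+(\bar R/\epsR)$.
\item If also $\|g_k\|^2\ge2\mu\Delta_k$ for some $\mu>0$ and all $k$, then
\[
\Delta_k\le\Delta_0\,e^{-\mu(k-k_0)/(2\Gamma)}\qquad\text{and}\qquad N\le1+k_0+\frac{4\Gamma}{\mu}\ln_+\frac{\sqrt L\,\bar R}{\epsg\epsR}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma_k\ge L$, then $L\|s_k\|^2\le-\ip{g_k}{s_k}$, and the iteration is successful by~\eqref{eq:upper}. Hence $\gamma_k\le\bar\gamma$ for all $k$. Let $n_k$ count the successes among the first $k$ iterations. From $\gamma_k\ge\gamma_02^{k-2n_k}$ we get $n_k\ge(k-k_0)/2$. A successful iteration $k$ lowers $\hJ$ by at least $\|g_k\|^2/(2\Gamma)$.

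For $k<N$ we have $\|g_k\|^2>2\epsg^2\hJ(u_k)$, and therefore $\epsR^2<\|R_k\|^2\le\bar R^2e^{-n_k\epsg^2/\Gamma}$. This proves (i). In case (ii), each success multiplies $\Delta_k$ by at most $e^{-\mu/\Gamma}$, which gives the first estimate. Taking $v=-g_k/L$ in~\eqref{eq:upper} shows that $\epsg^2\epsR^2<\|g_k\|^2\le2L\Delta_k$ for $k<N$. Since $2\Delta_0\le\bar R^2$, the bound on $N$ follows.
\end{proof}

\subsection{Linear dependence on the inverse viscosity}

\begin{assumption}\label{as:bv}
The target has bounded variation. We denote by $\mathrm{TV}(z)$ half the total variation of its odd extension over $\TT$.
\end{assumption}

We avoid Gronwall's inequality by working with primitives. For an odd function $v$ on $\TT$, let $Pv(x)=\int_0^xv-\frac12\int_0^\ell v$. This function is even and periodic, and $|Pv|\le\frac12\int_0^\ell|v|$. Given a direction $v$, let $\psi$ solve $\cB\psi=Pv$, $\psi(0)=0$ on $\TT$. Differentiation in $x$ and comparison give
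\begin{equation}\label{eq:psi}
\psi_x=w:=S(u)v,\qquad|\psi(t,x)|\le n(t):=\frac12\int_0^t\!\!\int_0^\ell|v|.
\end{equation}
Similarly, let $\phi$ solve
\begin{equation}\label{eq:phi}
\phi_t+\tfrac12y\phi_x-\nu\phi_{xx}=Pu\quad\text{on }\TT,
\end{equation}
with $\phi(0)$ a primitive of $y_0$. Then $\phi_x=y$, because both functions solve the same linear initial value problem.

\begin{lemma}\label{le:L}
Under Assumption~\ref{as:bv}, the gradient of $\hJ$ is Lipschitz continuous on all of $L^2(Q)$, with constant
\[
L_\nu=\omega+\frac{\ell T}{8\nu}\Big(\ell+\frac T2\,\mathrm{TV}(z)\Big).
\]
\end{lemma}

\begin{proof}
Mollification does not increase $\mathrm{TV}(z)$, so we may take the data smooth. Let $\chi\ge0$ solve $\cB\chi=w^2$, $\chi(0)=0$ on $\TT$. Since $\cB(\psi^2)=2\psi Pv-2\nu w^2$, we have
\[
\cB(\psi^2+2\nu\chi)=2\psi Pv\le2nn'=\cB(n^2).
\]
Hence $0\le\chi\le\bar\chi:=\|v\|_1^2/(8\nu)$. Using~\eqref{eq:rho} and $\int_\TT z'=0$, we obtain
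\[
\ip{\rho}{w^2}=\ip{\rho}{\cB\chi}=\int_0^\ell\chi(T,x)\,dx-\ip{z'}{\chi-\tfrac12\bar\chi}.
\]
The right-hand side is at most $(\ell+\frac T2\mathrm{TV}(z))\bar\chi$ in absolute value. Since $\|v\|_1^2\le\ell T\|v\|^2$, formula~\eqref{eq:hess} gives $\|\hJ''(u)\|\le L_\nu$.
\end{proof}

For the data of~\cite{OR}, this constant is $\omega+1/(4\nu)$. Our next lemma bounds the Gauss--Newton operator.

\begin{lemma}\label{le:M}
For all $u,v\in L^2(Q)$, we have $\|S(u)v\|^2\le\nu^{-1}\big(\ell+T+2D(u)^2\big)\|v\|_1^2$.
\end{lemma}

\begin{proof}
By splitting $v$ into its positive and negative parts and by density, we may assume that $v\in C_c^\infty(Q)$, $v\ge0$ in $Q$ and $\|v\|_1=1$. Then $w\ge0$ in $Q$, and~\eqref{eq:psi} gives $|\psi|\le\frac12$ and $\int_0^\ell w(t)\le1$. Write $D=D(u)$ and $X=\sqrt\nu\|w\|$. Multiplying $\cB\psi=Pv$ by $\psi$ and using $|y|\le\frac12(1+y^2)$, we find
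\begin{equation}\label{eq:X}
X^2\le\int_Q\psi Pv-\int_Qyw\psi\le\frac\ell8+\frac T4+\frac14\int_Qy^2w.
\end{equation}
Choose $\phi(0)=Py_0-\frac12\sqrt\ell D$ in~\eqref{eq:phi}. Since $\int_0^\ell|y_0|+\|u\|_1\le\sqrt\ell D$, comparison gives $-\sqrt\ell D\le\phi\le0$. Integration by parts yields
\[
\frac{d}{dt}\int_0^\ell\phi w=\int_0^\ell\Big(wPu+\phi v+\frac12y^2w+2\nu y_xw\Big)+\nu\big[\phi w_x\big]_0^\ell.
\]
The boundary term is nonnegative because $w_x(t,\ell)\le0\le w_x(t,0)$. Moreover, $\int_0^\ell\phi w$ vanishes at $t=0$ and is nonpositive at $t=T$. Integrating in time and using~\eqref{eq:energy}, we get
\[
\int_Qy^2w\le3\sqrt\ell D+4\nu\|y_x\|\|w\|\le3\sqrt\ell D+3DX.
\]
We insert this in~\eqref{eq:X} and use $\frac34DX\le\frac12X^2+\frac9{32}D^2$. The result is
\[
X^2\le\frac\ell4+\frac T2+\frac32\sqrt\ell D+\frac9{16}D^2\le\ell+T+2D^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:general}
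Under Assumption~\ref{as:bv}, for any closed subspace $\cV$ and any $u_0\in\cV$, both variants of Algorithm~\ref{alg} satisfy
\[
N=\cO\big(\nu^{-1}\epsg^{-2}\log\epsR^{-1}\big).
\]
If $z=0$, they satisfy $N=\cO\big(\nu^{-1}\log\frac1{\nu\epsg\epsR}\big)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:L} and~\ref{le:M} and by~\eqref{eq:level}, condition~\eqref{eq:upper} holds with $L,M=\cO(1/\nu)$. We apply Lemma~\ref{le:count}. When $z=0$, strong convexity allows us to take $\mu=\omega$.
\end{proof}

\subsection{Viscosity-free bounds for the gradient variant}

We now remove the factor $1/\nu$ for more regular targets. The initial state remains an arbitrary element of $L^2(0,\ell)$, so nothing prevents shocks from forming.

\begin{assumption}\label{as:lip}
The target is Lipschitz continuous and vanishes at $0$ and $\ell$. We fix $\zeta_\pm\ge0$ such that $-\zeta_-\le z'\le\zeta_+$.
\end{assumption}

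For $a>0$, define
\[
\Lambda_a(t)=\frac{a^2}{1-e^{-at}},\qquad\cK_a=\big\{u\in L^2(Q):\ u_x\le\Lambda_a(t)\big\}.
\]
Here and below, bounds on $u_x$ refer to the odd extension and hold in the sense of distributions on $(0,T)\times\TT$. The set $\cK_a$ is closed and convex, and it contains $0$. We begin with a version of Oleinik's inequality.

\begin{lemma}\label{le:oleinik}
Let $d$ be smooth on $[0,T]$ and positive on $(0,T]$, with $d''/d$ nonnegative and nonincreasing. Suppose that $u_x\le d''/d$ and $d(0)y_0'\le d'(0)$ on $\TT$. Then
\[
d\,y_x\le d'\qquad\text{and}\qquad\rho^\tau(t,\cdot)\le d(\tau)/d(t)\quad\text{for }0<t<\tau\le T.
\]
\end{lemma}

\begin{proof}
Extend $u$ by zero for $t>T$. Mollifying in $x$, and in $t$ by averaging over later times, preserves the hypotheses. We may thus take the data smooth. Since $\cA1=y_x$ and $\cA y_x=u_x$, the function $m=d'-dy_x$ satisfies
\begin{equation}\label{eq:m}
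\cA m=d''-du_x\ge0,\qquad m(0)\ge0.
\end{equation}
Hence $m\ge0$. It follows that $\cB^*(1/d)=m/d^2\ge0$. Comparing $\rho^\tau$ with $d(\tau)/d$ gives the second claim.
\end{proof}

For $d(t)=e^{at}-1$ we have $d''/d=\Lambda_a$ and $d(0)=0$. The lemma then applies to every $u\in\cK_a$ and every $y_0$. The same mollification shows that smooth controls are dense in $\cK_a$.

The next estimate is the key step. Only the base point is restricted, while the perturbation is arbitrary.

\begin{lemma}\label{le:key}
Let $u\in\cK_a$, $v\in L^2(Q)$ and $\tau\in(0,T]$. With $\rho^\tau$ evaluated at $u$,
\begin{equation}\label{eq:key}
0\le\ip{\rho^\tau}{(y(u+v)-y(u))^2}\le\frac{e^{a\tau}-1}{a^2}\,\|v\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows from~\eqref{eq:pos}. For the upper bound, we may assume that $u$ and $y_0$ are smooth and that $v$ is bounded. We work on $\TT$ and allow controls that are not odd.

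\emph{Step 1: the gradient of $E_\tau$ preserves order.} If $f,\tilde f\ge0$ on $(0,T)\times\TT$, then $Sf,S\tilde f\ge0$ at any control, by comparison. Hence $E_\tau''[f,\tilde f]=\ip{\rho^\tau}{(Sf)(S\tilde f)}\ge0$. Integrating along a segment, we obtain for all square-integrable periodic controls
\begin{equation}\label{eq:order}
u^{(1)}\le u^{(2)}\quad\Longrightarrow\quad p^\tau(u^{(1)})\le p^\tau(u^{(2)}).
\end{equation}

\emph{Step 2: Galilean barriers.} Let
\[
\xi(t)=\frac{(e^{at}-1)(1-e^{-at})}{a^2}=\frac{2(\cosh at-1)}{a^2}.
\]
Then $\xi\ge0$, $\xi(0)=\xi'(0)=0$ and $\xi''-\Lambda_a\xi=1+e^{-at}\ge1$. For $\alpha\in\R$, set
\[
u^\alpha(t,x)=u(t,x-\alpha\xi(t))+\alpha\xi''(t).
\]
Substitution in the state and adjoint equations shows that, for $t<\tau$,
\begin{align*}
y(u^\alpha)(t,x)&=y(u)(t,x-\alpha\xi(t))+\alpha\xi'(t),\\
p^\tau(u^\alpha)(t,x)&=p^\tau(u)(t,x-\alpha\xi(t))+\alpha\big(\xi(\tau)-\xi(t)\big).
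\end{align*}
Let $\alpha\ge0$. Since $u_x\le\Lambda_a$, we have $u^\alpha\ge u+\alpha(\xi''-\Lambda_a\xi)\ge u+\alpha$, and likewise $u^{-\alpha}\le u-\alpha$. Since $p^\tau_x\ge-1$ by~\eqref{eq:pos}, we also have
\[
p^\tau(u^\alpha)\le p^\tau(u)+\alpha\xi(\tau),\qquad p^\tau(u^{-\alpha})\ge p^\tau(u)-\alpha\xi(\tau).
\]
If $|f|\le\alpha$, then $u^{-\alpha}\le u+f\le u^\alpha$. By~\eqref{eq:order}, we conclude that
\begin{equation}\label{eq:sup}
\|p^\tau(u+f)-p^\tau(u)\|_\infty\le\xi(\tau)\|f\|_\infty\quad\text{for every bounded }f.
\end{equation}

\emph{Step 3: from $L^\infty$ to $L^2$.} This step is a nonlinear form of the Schur test. Let $v_\alpha=\max\{-\alpha,\min\{v,\alpha\}\}$. The curve $\alpha\mapsto v_\alpha$ is Lipschitz in $L^2$ and joins $0$ to $v$. Its derivative is $\operatorname{sgn}(v)1_{\{|v|>\alpha\}}$ for almost every $\alpha$. As $\|v_\alpha\|_\infty\le\alpha$, inequality~\eqref{eq:sup} gives
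\begin{align*}
E_\tau(u+v)-E_\tau(u)-\ip{p^\tau(u)}{v}
&=\int_0^{\infty}\ip{p^\tau(u+v_\alpha)-p^\tau(u)}{\operatorname{sgn}(v)1_{\{|v|>\alpha\}}}\,d\alpha\\
&\le\xi(\tau)\int_0^\infty\alpha\,\ip{1}{1_{\{|v|>\alpha\}}}\,d\alpha=\frac{\xi(\tau)}2\|v\|^2.
\end{align*}
By the expansion~\eqref{eq:expansion} for $E_\tau$, the left-hand side is half the middle term of~\eqref{eq:key}. It remains to note that $\xi(\tau)\le(e^{a\tau}-1)/a^2$.
\end{proof}

To transfer this estimate to $\hJ$, we introduce the constants
\[
I_a=\int_0^T\frac{e^{a\tau}-1}{a^2}\,d\tau,\qquad\mu_a=\omega-\zeta_+I_a,\qquad L_a=\omega+\frac{e^{aT}-1}{a^2}+\zeta_-I_a.
\]
They depend neither on $\nu$ nor on $y_0$.

\begin{lemma}\label{le:sandwich}
Let Assumption~\ref{as:lip} hold and let $u\in\cK_a$.
\begin{enumerate}[(i)]
\item For every $v\in L^2(Q)$,
\begin{equation}\label{eq:sandwich}
\frac{\mu_a}2\|v\|^2\le\hJ(u+v)-\hJ(u)-\ip{\nabla\hJ(u)}{v}\le\frac{L_a}2\|v\|^2.
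\end{equation}
\item If $\omega a^2\ge1$ and $\mu_a\ge0$, then $u-\gamma^{-1}\nabla\hJ(u)\in\cK_a$ for every $\gamma\ge\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\bar\rho(t,x)=\int_t^T\rho^\tau(t,x)\,d\tau$ solves $\cB^*\bar\rho=1$, $\bar\rho(T)=0$. The bounds on $z'$ hold on all of $\TT$, so~\eqref{eq:rho}, \eqref{eq:pos} and comparison give
\begin{equation}\label{eq:rhobounds}
-\zeta_+\bar\rho\le\rho^T-\zeta_+\bar\rho\le\rho\le\rho^T+\zeta_-\bar\rho.
\end{equation}
Integrating~\eqref{eq:key} over $\tau$ gives $\ip{\bar\rho}{\delta^2}\le I_a\|v\|^2$. Part (i) follows by inserting~\eqref{eq:rhobounds} in~\eqref{eq:expansion} and using~\eqref{eq:key} once more with $\tau=T$.

For (ii), Lemma~\ref{le:oleinik} with $d=e^{at}-1$ gives $\bar\rho\le a^2I_a/(e^{at}-1)$. Therefore
\[
-p_x=1-\rho\le1+\frac{\zeta_+I_a\,a^2}{e^{at}-1}\le\omega a^2\Big(1+\frac1{e^{at}-1}\Big)=\omega\Lambda_a(t),
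\]
that is, $-p/\omega\in\cK_a$. The point
\[
u-\frac1\gamma\nabla\hJ(u)=\Big(1-\frac\omega\gamma\Big)u+\frac\omega\gamma\Big(-\frac p\omega\Big)
\]
is then a convex combination of two elements of $\cK_a$.
\end{proof}

We can now prove our main upper bound.

\begin{theorem}\label{th:uniform}
Let Assumption~\ref{as:lip} hold, let $\cV=L^2(Q)$, and suppose that
\begin{equation}\label{eq:slope}
\zeta_+\,\frac{e^{aT}-1-aT}{a^3}<\omega\qquad\text{for some }a\ge\omega^{-1/2}.
\end{equation}
Then the following statements hold for every $\nu$ and every $y_0\in L^2(0,\ell)$.
\begin{enumerate}[(i)]
\item Problem~\eqref{eq:pb} has a unique global minimizer $u_*$. It belongs to $\cK_a$, and $\hJ(u)\ge\hJ(u_*)+\frac{\mu_a}2\|u-u_*\|^2$ for all $u\in L^2(Q)$.
\item Let the gradient variant start in $\cK_a$, for instance at $u_0=0$. With $\bar\gamma=\max\{\gamma_0,2L_a\}$,
\begin{equation}\label{eq:rate}
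\frac{\mu_a}2\|u_k-u_*\|^2\le\Delta_k\le\Delta_0\exp\Big(-\frac{\eta\mu_a}{2\bar\gamma}\Big(k-\log_2\frac{\bar\gamma}{\gamma_0}\Big)\Big).
\end{equation}
It passes the test~\eqref{eq:stop} after $\cO\big(\log\frac1{\epsg\epsR}\big)$ state and adjoint solves, uniformly in $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:slope} says that $\mu_a>0$. Since $\gamma_k\ge\gamma_{\min}\ge\omega$, Lemma~\ref{le:sandwich}(ii) keeps all iterates in $\cK_a$. Thus~\eqref{eq:sandwich} holds at each $u_k$. Its upper bound gives~\eqref{eq:upper} with $L=L_a$ and $M=0$. Minimizing its lower bound over $v$ gives $\|g_k\|^2\ge2\mu_a\Delta_k$. Lemma~\ref{le:count}(ii) then yields the second inequality of~\eqref{eq:rate} and the bound on the number of solves.

Since $\|u_{k+1}-u_k\|\le\|g_k\|/\omega\le\sqrt{2L_a\Delta_k}/\omega$ decays geometrically, the iterates converge to some $u_*\in\cK_a$ with $\nabla\hJ(u_*)=0$. The lower bound of~\eqref{eq:sandwich} at $u_*$ proves (i) and the first inequality of~\eqref{eq:rate}.
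\end{proof}

For $z=0$, condition~\eqref{eq:slope} always holds. The choice $a=\omega^{-1/2}$ then gives the effective condition number
\[
L_a/\mu_a=e^{T/\sqrt\omega}.
\]
Every target satisfying Assumption~\ref{as:lip} is covered on a short horizon: with $a=1/T$, it suffices that $T^2\le\omega$ and $(e-2)\zeta_+T^3<\omega$. Shocks are not excluded by this restriction, since $y_0$ is arbitrary. Note also that the proof does not require $\hJ$ to be convex on $L^2(Q)$.

When the control has finitely many degrees of freedom, the slope condition can be dropped if one only seeks an approximate stationary point.

\begin{corollary}\label{co:finite}
Let Assumption~\ref{as:lip} hold. Let $\cV$ be a finite-dimensional space of functions that vanish at $x=0,\ell$ and satisfy $u_x\in L^\infty(Q)$. From any $u_0\in\cV$, the gradient variant satisfies $N=\cO(\epsg^{-2}\log\epsR^{-1})$, with a constant that depends on $\cV$ but not on $\nu$.
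\end{corollary}

\begin{proof}
There is a constant $C_\cV$ such that $\|u_x\|_\infty\le C_\cV\|u\|$ on $\cV$. By~\eqref{eq:level} and $\Lambda_a\ge a^2$, all iterates lie in $\cK_a$ for $a^2=1+C_\cV\bar R/\sqrt\omega$. We apply Lemmas~\ref{le:sandwich}(i) and~\ref{le:count}(i).
\end{proof}

\section{Illustration on a problem with a shock}
\label{sec:shock}

We now compare the two variants analytically on the strongly convex problem with data
\begin{equation}\label{eq:data}
z=0,\qquad y_0(x)=\frac{\sigma\ell}{2\pi}\sin\frac{2\pi x}\ell.
\end{equation}
The maximal slope $\sigma>0$ does not depend on $\nu$.

\subsection{Concentration of the linearized state}

A perturbation of the control displaces the shock. The linearized state therefore carries a fixed mass on a set of measure $\cO(\nu)$. The next lemma makes this precise and shows that Lemma~\ref{le:M} is sharp in $\nu$.

\begin{lemma}\label{le:trap}
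There is an absolute constant $\kappa>0$ with the following property. If $\sigma T\ge17/4$, then there exist $c,\nu_0>0$ and a time-independent function $b\in C_c^\infty(0,\ell)$, with $b(\ell-x)=b(x)$ and $\|b\|=1$, such that
\[
\|S(u)b\|^2\ge c/\nu\qquad\text{whenever }\nu\le\nu_0\text{ and }|u_x|\le\kappa\sigma^2.
\]
\end{lemma}

\begin{proof}
The substitution $y(t,x)=\frac{\sigma\ell}{2\pi}\tilde y(\sigma t,2\pi x/\ell)$ divides $u_x$ by $\sigma^2$ and multiplies $\nu$ by a constant. After discarding later times, we may assume that $\ell=2\pi$, $T=17/4$, $y_0=\sin x$ and $|u_x|\le\kappa\le T^{-2}$, with $u$ smooth and $\nu\le1$. We normalize $b$ at the end. The letter $C$ denotes absolute constants.

\emph{Step 1: pointwise bounds.} On $(0,2\pi)$ we have $|u|\le\kappa x$ and $-\frac29x\le\sin x\le x$, the minimum of $\sin x/x$ being $-0.217\ldots$ The function $x$ is thus a supersolution of~\eqref{eq:burgers}. The function $-\lambda(t)x$ is a subsolution if $\lambda'=\lambda^2+\kappa$ and $\lambda(0)=\frac29$. For $\kappa=0$ we have $\lambda=(\frac92-t)^{-1}\le4$ on $[0,T]$, so $\lambda\le5$ for small $\kappa$. The same argument applies to $-y(t,2\pi-x)$, and hence
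\begin{equation}\label{eq:barrier}
|y(t,x)|\le5\min\{x,2\pi-x\}.
\end{equation}
The flux $F=\frac12y^2-\nu y_x$ solves $\cB F=yu-\nu u_x$ on $\TT$, so $|F|\le C$. Together with Lemma~\ref{le:oleinik} for $d=e^t$ and with $\int_0^{2\pi}y_x=0$, this gives
\begin{equation}\label{eq:yx}
\nu|y_x|\le C,\qquad y_x\le1,\qquad\int_0^{2\pi}|y_x(t,x)|\,dx\le4\pi.
\end{equation}

\emph{Step 2: a fixed amount of energy is dissipated.} Take $\phi(0)=1-\cos x$ in~\eqref{eq:phi}. Since $|Pu|\le C\kappa$, comparison gives $\phi\ge-C\kappa$. Integrating~\eqref{eq:phi} over $Q$, we get
\[
\frac12\|y\|^2=\int_0^{2\pi}\big(\phi(0,x)-\phi(T,x)\big)\,dx+\int_QPu\le2\pi+C\kappa.
\]
Hence $|y(t)|_2^2\le\frac{16}{17}\pi+C\kappa$ for some $t\le T$, whereas $|y_0|_2^2=\pi$. By the energy identity,
\[
\nu\|y_x\|^2\ge\frac\pi{34}-C\kappa\ge\frac1{20}
\]
if $\kappa$ is small enough. This fixes $\kappa$.

\emph{Step 3: the shock layer.} Let $\Sigma=\{(t,x)\in Q:\ t\ge c_1,\ \nu|y_x|\ge c_1\}$. By~\eqref{eq:yx}, the set $Q\setminus\Sigma$ contributes at most $Cc_1$ to $\nu\|y_x\|^2$. Fix $c_1>0$ so that this is at most $1/40$. Using~\eqref{eq:yx} again, we obtain $\int_\Sigma|y_x|\ge1/C$ and $|\Sigma|\le C\nu$. If $\nu<c_1$, then $y_x<0$ on $\Sigma$.

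Set $m=2t-t^2y_x$. By~\eqref{eq:m} with $d=t^2$, we have $0\le\cA m\le3$ and $m\ge0$. Since $m\ge c_1^2|y_x|$ on $\Sigma$, there is an absolute constant $c_2>0$ with $\int_\Sigma m\ge c_2$.

\emph{Step 4: the boundary conditions.} For $r\in(0,1)$, let $B_r=(0,r)\cup(2\pi-r,2\pi)$. Choose $b\in C_c^\infty(0,2\pi)$ symmetric about $\pi$, with $0\le b\le1$, $b=1$ outside $B_r$, $|b'|\le C/r$ and $|b''|\le C/r^2$. Let $\tilde w$ solve $\cA\tilde w=b\,\cA m$ in $Q$ with zero initial and boundary values. Comparison in $Q$ gives
\[
0\le\tilde w\le m,\qquad\tilde w\le3S(u)b.
\]
The difference $f=m-\tilde w$ satisfies $0\le f\le m$, $f(0)=0$ and
\[
\frac d{dt}\int_0^{2\pi}bf=\int_{B_r}b(1-b)\cA m+\int_{B_r}f\,(yb'+\nu b'').
\]
By~\eqref{eq:barrier}, we have $|yb'+\nu b''|\le C$ when $\nu\le r^2$, and
\[
\int_{B_r}m\,dx=4tr-t^2\big(y(t,r)-y(t,2\pi-r)\big)\le Cr.
\]
Thus $\int_0^{2\pi}bf\le Cr$ and $\int_0^{2\pi}(1-b)f\le Cr$ at all times. We fix $r$ so that these bounds give $\int_Qf\le c_2/2$. For $\nu<\min\{c_1,r^2\}$, we conclude that
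\[
\frac{c_2}2\le\int_\Sigma\tilde w\le3|\Sigma|^{1/2}\|S(u)b\|\le C\sqrt\nu\,\|S(u)b\|.\qedhere
\]
\end{proof}

\subsection{Comparison of the two variants}

Fix any $T,\ell,\omega>0$. Set $a=\omega^{-1/2}$ and $d_\sigma(t)=\cosh at+(\sigma/a)\sinh at$.

\begin{assumption}\label{as:shock}
The data are given by~\eqref{eq:data}, with $\sigma T\ge17/4$ and $d_\sigma(T)\le\kappa\omega\sigma^2$.
\end{assumption}

Both inequalities hold for all large $\sigma$, because $d_\sigma(T)$ is affine in $\sigma$.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:shock}, the following statements hold for all sufficiently small $\nu$.
\begin{enumerate}[(i)]
\item Let $\cV=\operatorname{span}\{b\}$ and $u_0=b/(\omega\|b'\|_\infty)$, with $b$ from Lemma~\ref{le:trap}. Let $\epsg=\epsR=\epsilon$ be below a threshold independent of $\nu$. Then the Gauss--Newton variant satisfies
\[
N=\Theta\big(\nu^{-1}\log\epsilon^{-1}\big),
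\]
while the gradient variant satisfies $N=\cO(\log\epsilon^{-1})$.
\item Let $\cV=L^2(Q)$. Every neighborhood of $u_*$ contains a point $u_0\ne u_*$ from which the Gauss--Newton variant satisfies
\[
\|u_k-u_*\|\ge\tfrac12\|u_0-u_*\|\qquad\text{for all }k\le c'/\nu,
\]
while the gradient variant satisfies $\|u_k-u_*\|\le C'e^{-k/C'}\|u_0-u_*\|$ for all $k$. The constants $c',C'>0$ depend neither on $\nu$ nor on the neighborhood.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\mu_a=\omega$, and we write $L=L_a=\omega e^{aT}$.

(i) Let $j(\alpha)=\hJ(\alpha b)$ and $u_k=\alpha_kb$. The reflection $y\mapsto-y(t,\ell-x)$ preserves $y_0$ and changes the control $\alpha b$ into $-\alpha b$. Hence $j$ is even. It is also $\omega$-strongly convex, so its minimizer is $0$, and monotonicity of the objective values gives $|\alpha_k|\le\alpha_0$.

For $|\alpha|\le\alpha_0$, we have $|\alpha b'|\le1/\omega=a^2$. Moreover, $1/\omega\le\kappa\sigma^2$ because $d_\sigma(T)\ge1$. Both Lemma~\ref{le:sandwich} and Lemma~\ref{le:trap} therefore apply at $\alpha b$. In particular, $\omega\le j''\le L$ on $[-\alpha_0,\alpha_0]$, so that
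\[
\omega|\alpha_k|\le\|g_k\|\le L|\alpha_k|.
\]
The two upper bounds follow from Lemma~\ref{le:count}(ii) with this $L$ and $\mu=\omega$. We take $M=\cO(1/\nu)$ from Lemma~\ref{le:M} for the Gauss--Newton variant, and $M=0$ for the gradient variant.

In the Gauss--Newton variant, $H_k$ is the scalar $\omega+\|S(u_k)b\|^2\ge c/\nu$. Thus $\|s_k\|\le(L\nu/c)|\alpha_k|$. If $L\nu/c\le\frac12$, it follows that
\[
|\alpha_k|\ge(1-L\nu/c)^k\alpha_0\ge e^{-2L\nu k/c}\alpha_0.
\]
On the other hand, \eqref{eq:stop} and~\eqref{eq:level} imply $|\alpha_N|\le C_0\epsilon$ with $C_0=\max\{\omega^{-1/2},\bar R/\omega\}$. Hence
\[
N\ge\frac c{2L\nu}\ln\frac{\alpha_0}{C_0\epsilon}.
\]

(ii) At the minimizer we have $\omega u_*=-p$, so $\omega(u_*)_x=1-\rho^T\le1$. Lemma~\ref{le:oleinik} then applies with $d=d_\sigma\ge1$ and gives $\rho^T\le d_\sigma(T)$. Therefore $|(u_*)_x|\le d_\sigma(T)/\omega\le\kappa\sigma^2$.

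Let $H(u)=S(u)^*S(u)+\omega I$. By Lemma~\ref{le:trap} and compactness of $S(u_*)$, the operator $H(u_*)$ has a unit eigenvector $q$ with eigenvalue $\beta\ge c/\nu$. Choose a unit vector $\tilde q\in C_c^\infty(Q)$ with $\ip q{\tilde q}\ge\frac34$, and set $u_0=u_*+h\tilde q$. Since $(u_*)_x\le a^2<\Lambda_a(T)$, we have $u_0\in\cK_a$ for small $h>0$. By~\eqref{eq:sandwich}, $\Delta_0\le Lh^2/2$. The claim on the gradient variant now follows from~\eqref{eq:rate}.

By monotonicity and strong convexity, the Gauss--Newton iterates stay in the ball of radius $Kh$ around $u_*$, where $K=\sqrt{L/\omega}$. The maps $\hJ''$ and $H$ are continuous, and $\|\hJ''(u_*)\|\le L$. For $h$ small enough, depending on $\nu$, we thus have on this ball
\[
\|\nabla\hJ(u)\|\le2LKh,\qquad\|H(u)-H(u_*)\|\le L/2.
\]
A successful step has norm at most $2Kh$, and so
\[
(\beta+\gamma_k)\,|\ip q{s_k}|=\big|\ip q{(H(u_*)-H_k)s_k}-\ip q{g_k}\big|\le3LKh.
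\]
Summing over the successful iterations gives
\[
\|u_k-u_*\|\ge\ip q{u_k-u_*}\ge\frac34h-\frac{3LKh\,k}\beta.
\]
The right-hand side is at least $h/2$ for $k\le c/(12LK\nu)$.
\end{proof}

The two lower bounds use only that $\gamma_k\ge0$ and that accepted steps do not increase $\hJ$. They therefore hold for any rule for the regularization parameter. Up to constants, the same estimates apply to steps with $\|(H_k+\gamma_kI)s_k+g_k\|\le\|g_k\|$, which include the inexact steps of~\cite{OR}.

\section{Conclusion}
\label{sec:conc}

For distributed control of Burgers' equation with a target of bounded variation, the cost of quadratic regularization grows at most linearly in $1/\nu$. The Gauss--Newton variant attains this growth. Its model assigns a curvature of order $1/\nu$ to the displacement of a shock, even where the true curvature is bounded. Under~\eqref{eq:slope}, the gradient variant stays in a set on which the true curvature is bounded, and it converges to the global minimizer at a rate independent of the viscosity.

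Several questions remain. We do not know whether a viscosity-free bound holds on all of $L^2(Q)$ without the slope condition. The discontinuous target of~\cite{OR} is covered by Theorem~\ref{th:general} only. On the full control space, our lower bound uses starting points that depend on $\nu$, and we have not proved it for a fixed one. Finally, our analysis concerns exact PDE solves and relies on comparison principles, which centered finite elements need not satisfy. It would be useful to find a discretization that inherits Lemma~\ref{le:key} uniformly in both the mesh size and the viscosity.

\end{document}
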